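\documentclass[prx,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\bm{e}}
\newcommand{\bc}{\bm{c}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\raw}{\mathrm{raw}}
\newcommand{\tc}{\mathrm{tc}}
\newcommand{\eqnref}[1]{Eq.\,\eqref{#1}}

\begin{document}

\title{A Moore--Shannon Inequality for the Coherent Information of Stabilizer Codes under Independent Pauli Faults}
\author{Claude}
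\date{Autonomous unpublished manuscript}

\begin{abstract}
A good quantum code beats unencoded qubits at weak noise and loses to them at strong noise. The error rate at which their coherent informations meet is used to estimate thresholds. We ask whether the two curves can meet more than once, and answer through a sharp lower bound on the slope. For every qubit stabilizer code under independent Pauli faults of common rate $p=1/(1+e^{2\beta})$, the coherent information grows with $\log\sinh^2\beta$ at least as fast as that of a dephased raw qubit holding the same amount modulo $\log 2$. For a single logical bit, $\sinh\beta_{\rm eff}/\sinh\beta$ is nondecreasing in $\beta$, where $\beta_{\rm eff}$ is the coupling of a raw qubit with the same entropy, the same relative entropy, or the same maximum entropy decoding probability. Consequently, a CSS code with one logical qubit and distance at least three has exactly one break-even point under phase flips or bit flips alone, and also under both at equal rates if it is self-dual. The same holds for each logical qubit, taken separately, of the $L\times L$ toric code with $L\geq3$. Without self-duality, or for two logical qubits taken jointly, there are codes with at least three break-even points.
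\end{abstract}

\maketitle

\emph{Introduction.}--- Encoding a qubit is worthwhile only if the encoded qubit survives better than a bare one. The noise level at which this stops being true, called the break-even point or pseudo-threshold, is a basic figure of merit for a code of finite size~\cite{Svore}. The coherent information~\cite{SchumacherNielsen} allows it to be defined without choosing a decoder.

For the toric code, Lee~\cite{Lee} expressed the coherent information exactly through the random bond Ising model (RBIM) on the Nishimori line~\cite{Nishimori,Dennis}, and compared it with that of raw qubits. The raw curve declines smoothly, whereas the encoded curve approaches a staircase that lies above it at weak noise and below it at strong noise. Analogous expressions hold for other stabilizer codes~\cite{DSS,NiwaLee}. Colmenarez et al.~\cite{Colmenarez} found numerically that the crossing with a raw qubit estimates the optimal threshold accurately, even for small codes. However, we know of no argument that the crossing is unique. Both curves are monotone, so the issue is whether the encoded curve can be the flatter of the two.

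For erasure noise this question has a classical answer. Moore and Shannon~\cite{MooreShannon} proved that the reliability $h(q)$ of a relay network obeys $q(1-q)h'\geq h(1-h)$, and the inequality extends to every monotone event~\cite{BES}, including the recoverability of a logical bit. Pauli errors are not flagged, and the coherent information is not the probability of an event. The general lower bound on its slope that we know of is zero, from data processing; see Lemma~11 of Ref.~\cite{Mandal}. The closest work is that of Reeves and Pfister~\cite{ReevesPfister}, who controlled the mean-square error of an unbiased bit of a linear code by the Efron--Stein inequality, in order to show that Reed--Muller codes achieve capacity. A single-crossing property is also known for mean-square estimation in Gaussian noise, with a Gaussian input as the benchmark~\cite{GWSV}.

Here we prove a Moore--Shannon inequality for the coherent information of any qubit stabilizer code under independent Pauli faults. It holds at every finite size, and a raw qubit attains equality. We first obtain a sharp inequality for a logical bit with an \emph{arbitrary prior}, and then recover entropies by integrating over the prior. The result gives uniqueness of the break-even point for each logical bit of distance at least three, and it confines plateaus of the coherent information to integer multiples of $\log2$. We also show that uniqueness can fail once inequivalent logical bits are added together. Whether it holds for the two qubits of the toric code taken jointly is not decided here.

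\emph{Model.}--- Consider a qubit stabilizer code with $k\geq1$ logical qubits, maximally entangled with a reference, under the channel
\begin{align}\label{eq:channel}
\cE=\prod_{j=1}^n\cE_j,\qquad \cE_j[\rho]=(1-p_j)\rho+p_jP_j\rho P_j .
\end{align}
Each fault $P_j$ is a Pauli operator of any weight, and $0<p_j<1/2$. This includes the independent $X$ and $Z$ errors of Ref.~\cite{Lee}. It also includes depolarizing noise, with three faults per qubit.

Let $\be\in\mathbb{F}_2^n$ record which faults occurred. The syndrome $\Sigma_0\be$ is linear in $\be$, and so are the bits $\ell_1(\be),\dots,\ell_{2k}(\be)$ recording the commutation of the error with the logical generators. The eigenvalues of the joint state of code and reference are the probabilities of $(\Sigma_0\be,\ell_1,\dots,\ell_{2k})$. The state of the code alone is maximally mixed within each syndrome sector. Hence~\cite{DSS,Lee,NiwaLee}
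\begin{align}\label{eq:Ic}
I_c=k\log2-H(\ell_1,\dots,\ell_{2k}\,|\,\Sigma_0\be).
\end{align}

We write $\theta_j=1-2p_j=\tanh\beta_j$ and $x_j=\theta_j^2$, so that $\beta_j$ is the Nishimori coupling. A \emph{cooling path} is a family of channels with $\sinh^2\beta_j(t)=e^t\sinh^2\beta_j(0)$ for all $j$. A dot denotes the derivative along it,
\begin{align}\label{eq:dot}
\frac{d}{dt}=\sum_jx_j(1-x_j)\frac{\partial}{\partial x_j}.
\end{align}
If all rates equal $p$, this is just the change of variable $t=\log\sinh^2\beta+\mathrm{const}$.

A \emph{logical bit} is a pair $(\Sigma,\ell)$ consisting of a linear map $\Sigma$ on $\mathbb{F}_2^n$ and a linear functional $\ell$ that does not vanish identically on $K=\ker\Sigma$. The map $\Sigma$ may reveal other logical labels as well as the syndrome. The \emph{bias} of the bit is the random variable
\begin{align}
\mu=\E\big[(-1)^{\ell(\be)}\,\big|\,\Sigma\be\big].
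\end{align}
Both values of $\ell$ are possible for every $\Sigma\be$, so $|\mu|<1$. Also $\E\mu$ is a product of $\theta_j$'s, so $\mu$ is not identically zero. In the RBIM, $|\mu|=\tanh(|\Delta|/2)$, where $\Delta$ is the free energy of a domain wall. A \emph{raw bit} has one fault and no syndrome, and its bias is $\theta$. Viewing $\ell$ as a vector, we define two distances,
\begin{align}
d&=\min\{|\bc|:\bc\in K,\ \ell(\bc)=1\},\nonumber\\
d^*&=\min\{|\bw|:\bw\in\ell+K^\perp\}.
\end{align}
For a CSS code with $k=1$ under phase flips, these are the minimal weights of $\overline{Z}$ and $\overline{X}$.

\emph{Fluctuation Bound.}--- For $0\leq\eta<1$, define
\begin{align}\label{eq:r}
r_\eta(x)=\frac{(1-\eta^2)x}{1-\eta^2x},\qquad R_\eta=\E\,r_\eta(\mu^2).
\end{align}
On $0\leq x<1$, the function $r_\eta(x)$ is strictly increasing and convex in $x$, and nonincreasing in $\eta$. It satisfies
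\begin{align}\label{eq:rflow}
x(1-x)\,\partial_xr_\eta=r_\eta(1-r_\eta),
\end{align}
so a raw bit saturates the following bound for every $\eta$.

\begin{lemma}\label{lem:fluct}
For every logical bit and every $\eta\in[0,1)$, along every cooling path, $\dot R_\eta\geq R_\eta(1-R_\eta)$.
\end{lemma}

\begin{proof}
Draw a sign $\chi=\pm1$ with mean $\eta$. Then draw $\bc$ uniformly from $\{\bc\in K:(-1)^{\ell(\bc)}=\chi\}$, independently of $\be$, and observe $\by=\bc+\be$. Let $f_\eta(\by)=\E[\chi|\by]$. We compute the fluctuation of $f_\eta$ caused by the faults, and then bound it by a derivative.

At $\eta=0$ the word $\bc$ is uniform on $K$, so $\by$ reveals only $\Sigma\be=\Sigma\by$ about $\be$. Thus $f_0(\by)=(-1)^{\ell(\by)}\mu(\Sigma\by)$, and the sign $(-1)^{\ell(\by)}$ is uniform given $\Sigma\by$. By Bayes' rule, turning on $\eta$ multiplies the law of $\by$ by $1+\eta f_0$ and gives $f_\eta=(f_0+\eta)/(1+\eta f_0)$. Averaging over the sign of $f_0$,
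\begin{align*}
\E[1-f_\eta^2]=(1-\eta^2)\,\E\frac{1-\mu^2}{1-\eta^2\mu^2}=(1-\eta^2)(1-R_\eta).
\end{align*}
Since $\E f_\eta=\eta$, it follows that
\begin{align}\label{eq:var}
\Var f_\eta=(1-\eta^2)R_\eta .
\end{align}

Linearity gives $f_0(\bc+\be)=\chi f_0(\be)$. Hence $\E[f_\eta|\bc]$ depends only on $\chi$, and has the form $\eta+\lambda(\chi-\eta)$. Taking the covariance with $\chi$,
\begin{align*}
\lambda(1-\eta^2)=\Cov(f_\eta,\chi)=\Var f_\eta ,
\end{align*}
so $\lambda=R_\eta$. Subtracting $\Var\E[f_\eta|\bc]=(1-\eta^2)R_\eta^2$ from \eqnref{eq:var} leaves
\begin{align}\label{eq:condvar}
\E\Var(f_\eta|\bc)=(1-\eta^2)R_\eta(1-R_\eta).
\end{align}

Given $\bc$, the quantity $f_\eta$ is a function of the independent bits $e_j$. Let $\nabla_jf_\eta=f_\eta|_{y_j=0}-f_\eta|_{y_j=1}$. The Efron--Stein inequality~\cite{EfronStein}, with $p_j(1-p_j)=(1-x_j)/4$, states that
\begin{align}\label{eq:ES}
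\E\Var(f_\eta|\bc)\leq\sum_j\frac{1-x_j}{4}\,\E(\nabla_jf_\eta)^2 .
\end{align}

Now fix $j$ and condition on all coordinates of $\by$ except $y_j$. Let $\alpha$ and $b$ be the conditional means of $\chi$ and $(-1)^{c_j}$, and let $\kappa$ be their conditional covariance. The joint law of $(\alpha,b,\kappa)$ does not depend on $p_j$. The sign $z=(-1)^{y_j}$ has conditional probability $(1+z\theta_jb)/2$, and
\begin{align*}
f_\eta=\alpha+\frac{z\theta_j\kappa}{1+z\theta_jb}.
\end{align*}
Therefore
\begin{align}\label{eq:onesite}
\E f_\eta^2=\E\Big[\alpha^2+\frac{x_j\kappa^2}{1-x_jb^2}\Big],\qquad
\nabla_jf_\eta=\frac{2\theta_j\kappa}{1-x_jb^2}.
\end{align}
Differentiating the first expression and using \eqnref{eq:var},
\begin{align*}
\tfrac14\E(\nabla_jf_\eta)^2=x_j\partial_{x_j}\E f_\eta^2=(1-\eta^2)\,x_j\partial_{x_j}R_\eta .
\end{align*}
By \eqnref{eq:dot}, the right side of \eqnref{eq:ES} equals $(1-\eta^2)\dot R_\eta$. Comparison with \eqnref{eq:condvar} proves the lemma.
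\end{proof}

The $\eta=0$ case of \eqnref{eq:condvar}, and the idea of combining it with Efron--Stein, come from Ref.~\cite{ReevesPfister}. To reach entropies without losing a constant, we need the exact bound for all $\eta$.

\emph{Effective Coupling.}--- Call a function $\phi$ on $[0,1)$ \emph{admissible} if
\begin{align}\label{eq:adm}
\phi(x)=\int_{[0,1)}r_\eta(x)\,\nu(d\eta)
\end{align}
for a positive measure $\nu$ with $0<\int(1-\eta^2)\,d\nu<\infty$. Such a function is analytic and convex, with $\phi(0)=0$ and $\phi'>0$. It defines a diagnostic $\Phi=\E\phi(\mu^2)$. Three diagnostics studied in Ref.~\cite{Lee} are of this type (Sec.~\ref{app:kernels}):
\begin{align}\label{eq:three}
\phi_\dec(x)&=x,&\nu&=\delta_0,\nonumber\\
\phi_\coh(x)&=\log2-H_2\big(\tfrac{1-\sqrt x}{2}\big),&\nu&=\frac{d\eta}{1+\eta},\nonumber\\
\phi_\rel(x)&=2\sqrt x\artanh\sqrt x,&\nu&=\frac{2\,d\eta}{1-\eta^2}.
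\end{align}
Here $H_2$ is the binary entropy. The maximum entropy decoder, which samples $\ell$ from its posterior, succeeds with probability $(1+\Phi_\dec)/2$. The second diagnostic is $\Phi_\coh=\log2-H(\ell|\Sigma\be)$. The third is the relative entropy between the two logical values.

Define $x_*\in(0,1)$ and the effective coupling $\beta_\phi>0$ by
\begin{align}
\phi(x_*)=\Phi,\qquad x_*=\tanh^2\beta_\phi .
\end{align}
In words, a raw bit at coupling $\beta_\phi$ scores the same as the encoded bit.

\begin{theorem}\label{thm:bit}
For every logical bit and every admissible $\phi$, along every cooling path,
\begin{align}\label{eq:speed}
\dot\Phi\geq x_*(1-x_*)\,\phi'(x_*).
\end{align}
Equivalently, $e^{-t}\sinh^2\beta_\phi$ is nondecreasing. In particular, if all faults have the same rate, then
\begin{align}\label{eq:main}
\frac{\sinh\beta_\phi}{\sinh\beta}\quad\text{is nondecreasing in }\beta .
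\end{align}
\end{theorem}

\begin{proof}
The variable $\mu^2$ takes finitely many values, which are smooth in $t$ and smaller than $1$. Hence $R_\eta$ and $\dot R_\eta$ are $O(1-\eta^2)$ locally uniformly in $t$, and we may differentiate $\Phi=\int R_\eta\,d\nu$ under the integral. Lemma~\ref{lem:fluct} gives $\dot\Phi\geq\int R_\eta(1-R_\eta)\,d\nu$. Put $r^*_\eta=r_\eta(x_*)$. By \eqnref{eq:rflow}, it remains to show that
\begin{align}\label{eq:extremal}
\int R_\eta(1-R_\eta)\,d\nu\geq\int r^*_\eta(1-r^*_\eta)\,d\nu .
\end{align}

Reweight the law of $\mu$ by $1/(1-\eta^2\mu^2)$. Let $Z_\eta$ be the normalization and $\bar x_\eta$ the reweighted mean of $\mu^2$. Then $Z_\eta(1-\eta^2\bar x_\eta)=1$ and $R_\eta=(1-\eta^2)Z_\eta\bar x_\eta$, so
\begin{align*}
R_\eta=r_\eta(\bar x_\eta).
\end{align*}
The derivative of $\bar x_\eta$ with respect to $\eta^2$ is the reweighted covariance of $\mu^2$ and $\mu^2/(1-\eta^2\mu^2)$. Both are increasing functions of $\mu^2$, so $\bar x_\eta$ is nondecreasing.

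The difference $R_\eta-r^*_\eta$ has the sign of $\bar x_\eta-x_*$, and its integral against $\nu$ vanishes by the definition of $x_*$. By continuity it has a zero $\eta_0\in[0,1)$. It is nonpositive below $\eta_0$ and nonnegative above. The function $g_\eta=1-R_\eta-r^*_\eta$ is nondecreasing in $\eta$. The left side of \eqnref{eq:extremal} minus the right side is therefore
\begin{align*}
\int(R_\eta-r^*_\eta)\,g_\eta\,d\nu=\int(R_\eta-r^*_\eta)(g_\eta-g_{\eta_0})\,d\nu\geq0 .
\end{align*}
This proves \eqnref{eq:speed}. Finally, $\dot\Phi=\phi'(x_*)\dot x_*$ and $\sinh^2\beta_\phi=x_*/(1-x_*)$, so \eqnref{eq:speed} says that $\frac{d}{dt}\log\sinh^2\beta_\phi\geq1$.
\end{proof}

The consequence $R_\eta\geq r_\eta(R_0)$ of the monotonicity of $\bar x_\eta$ is the known extremality of the binary symmetric channel in the less-noisy order~\cite{RoozbehaniPolyanskiy}.

\begin{corollary}\label{cor:unique}
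Let all faults have rate $p$, and let the logical bit have $d\geq3$ and $d^*\geq2$. For every admissible $\phi$ there is exactly one $p_\phi\in(0,1/2)$ at which $\Phi$ equals the raw value $\phi(\theta^2)$. The encoded bit is strictly better for $p<p_\phi$ and strictly worse for $p>p_\phi$.
\end{corollary}

\begin{proof}
The ratio in \eqnref{eq:main} exceeds $1$ near $p=0$ and is below $1$ near $p=1/2$ (Sec.~\ref{app:ends}). By Theorem~\ref{thm:bit}, it equals $1$ precisely on a nonempty interval. The function $\Phi-\phi(\theta^2)$ is real analytic on $(0,1/2)$ and not identically zero, so this interval is a point.
\end{proof}

For a given bit, these points satisfy $p_\dec\leq p_\coh\leq p_\rel$ (Sec.~\ref{app:kernels}). This parallels the ordering of asymptotic thresholds in Ref.~\cite{NiwaLee}.

\emph{Coherent Information.}--- A raw qubit under phase flips has coherent information
\begin{align*}
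C(\beta)=\log2-H_2(p)=\beta\tanh\beta-\log\cosh\beta .
\end{align*}
Since $\dot\beta=\frac12\tanh\beta$, it obeys $\dot C=v(C)$, where
\begin{align}\label{eq:v}
v\big(C(\beta)\big)=\frac{\beta\tanh\beta}{2\cosh^2\beta}.
\end{align}
Set $v(0)=v(\log2)=0$ and extend $v$ with period $\log2$. The extended function is continuous and vanishes only at integer multiples of $\log2$.

\begin{theorem}\label{thm:Ic}
For every qubit stabilizer code under a channel of the form \eqref{eq:channel}, along every cooling path,
\begin{align}\label{eq:Icspeed}
\dot I_c\geq v(I_c).
\end{align}
Equality holds for one raw qubit under phase flips.
\end{theorem}

\begin{proof}
The chain rule turns \eqnref{eq:Ic} into $I_c=-k\log2+\sum_{i=1}^{2k}C_i$, with
\begin{align*}
C_i=\log2-H(\ell_i\,|\,\Sigma_0\be,\ell_1,\dots,\ell_{i-1}).
\end{align*}
If the conditioning determines $\ell_i$, then $C_i=\log2$ for all $t$. Otherwise $C_i$ is $\Phi_\coh$ of a logical bit, and Theorem~\ref{thm:bit} applies. In both cases $\dot C_i\geq v(C_i)$. By periodicity, it suffices to show that $v(u+w)\leq v(u)+v(w)$.

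Within one period, \eqnref{eq:v} gives
\begin{align*}
\frac{dv}{dC}=\frac12\Big(1-3\tanh^2\beta+\frac{\tanh\beta}{\beta}\Big).
\end{align*}
This decreases with $\beta$, so $v$ is concave on $[0,\log2]$. Take $u,w$ in this interval. If $u+w\leq\log2$, the claim follows from concavity and $v(0)=0$. If not, apply the same argument to the concave function $s\mapsto v(\log2-s)$ at the points $\log2-u$ and $\log2-w$. This gives $v(u)+v(w)\geq v(u+w-\log2)=v(u+w)$.
\end{proof}

No lower bound on the code distance allows the right side of \eqnref{eq:Icspeed} to be multiplied by a constant larger than one (Sec.~\ref{app:examples}). We now draw three consequences of the two theorems.

\vspace{2pt}\noindent{\bf (1)} \emph{Plateaus.} Suppose that, for a sequence of codes and cooling paths, $I_c$ converges to a finite constant $I_\infty$ on an interval $[t_1,t_2]$ with $t_1<t_2$. Since $I_c$ is monotone, the convergence is uniform. Integrating \eqnref{eq:Icspeed} and taking the limit gives $0\geq(t_2-t_1)\,v(I_\infty)$. Hence $I_\infty$ is an integer multiple of $\log2$. No locality or self-averaging assumption is needed.

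\vspace{2pt}\noindent{\bf (2)} \emph{Codes with one logical qubit.} Take a CSS code with $k=1$ and distance at least three. Under phase flips alone, or bit flips alone, $I_c$ is $\Phi_\coh$ of one logical bit. By Corollary~\ref{cor:unique}, it crosses the raw curve exactly once in $(0,1/2)$. Under both types of error at the same rate,
\begin{align}\label{eq:twosectors}
I_c-I_c^\raw=(C_x-C)+(C_z-C),
\end{align}
where $C_x$ and $C_z$ are the values of $\Phi_\coh$ in the two sectors. Call the code self-dual if a permutation of qubits exchanges its $X$ and $Z$ stabilizers. Then $C_x=C_z$, and the crossing is again unique. This covers the odd-distance rotated surface codes and triangular color codes whose bit-flip crossings were computed in Ref.~\cite{Colmenarez}.

\vspace{2pt}\noindent{\bf (3)} \emph{Toric code.} On the $L\times L$ torus with $L\geq3$, phase flips produce an anyon pattern $\bmm$ and a homology label $(a_1,a_2)$. Define
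\begin{align*}
C_1=\log2-H(a_1|\bmm),\quad C_2=\log2-H(a_2|\bmm,a_1).
\end{align*}
Both logical bits have $d=d^*=L$, so they have unique break-even points $p^{(1)}$ and $p^{(2)}$. Rotation symmetry and conditioning give $C_1\leq C_2$, hence $p^{(1)}\leq p^{(2)}$. By duality, bit flips are described by the same two functions.

Suppose that one logical qubit is entangled with the reference and the other is maximally mixed. The coherent information is then $C_1(p_x)+C_1(p_z)-\log2$. It crosses that of a raw qubit exactly once, at $p^{(1)}$, along each of the lines $p_x=0$, $p_z=0$ and $p_x=p_z$. For both qubits together, as in Ref.~\cite{Lee},
\begin{align}
I_c^\tc-I_c^\raw=\sum_{i=x,z}\big[C_1+C_2-2C\big](p_i).
\end{align}
Encoding therefore wins whenever $0<p_x,p_z<p^{(1)}$, and loses whenever $p^{(2)}<p_x,p_z<1/2$. Our argument does not count the crossings in between.

\emph{Relative Entropy.}--- Let $p_{\bmm,\ba}$ be the probability of an error class of the toric code under phase flips of rate $p$. Consider two eigenstates of $(\overline X_1,\overline X_2)$ that differ by the logical operator $\overline Z_{\ba}$, $\ba\neq\bm0$. After decoherence, their relative entropy is the disorder-averaged free energy of a domain wall~\cite{Lee},
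\begin{align}
\langle\Delta F_{\ba}\rangle=\sum_{\bmm,\ba'}p_{\bmm,\ba'}\log\frac{p_{\bmm,\ba'}}{p_{\bmm,\ba'+\ba}}.
\end{align}
Let $\Sigma$ reveal $\bmm$ and the class of $\ba'$ modulo $\ba$, and let $\ell$ distinguish the two remaining labels. A pair of classes with probabilities $P(1\pm\mu)/2$ contributes $2P\mu\artanh\mu$, so $\langle\Delta F_{\ba}\rangle=\Phi_\rel$. If we write
\begin{align}
\langle\Delta F_{\ba}\rangle=2\beta_\rel\tanh\beta_\rel ,
\end{align}
then $\sinh\beta_\rel/\sinh\beta$ is nondecreasing at every size. For $L\geq3$, exactly one point of the Nishimori line has $\langle\Delta F_{\ba}\rangle$ equal to $2\beta\tanh\beta$, the value for an isolated bond.

\emph{Decoding and Concatenation.}--- Moore and Shannon used their inequality to show that a network which improves on one relay can be iterated to arbitrary reliability. The same conclusion now follows for Pauli noise. The benchmark is $2p(1-p)$, the failure probability of the maximum entropy decoder on a raw bit.

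\begin{corollary}
Take a CSS code with $k=1$ under phase flips of rate $p$. Suppose that its maximum entropy decoder fails with probability less than $2p(1-p)$, so that $\gamma=\sinh^2\beta_\dec/\sinh^2\beta>1$. After $m$ levels of self-concatenation, the optimal decoder fails with probability at most $\gamma^{-m}/(2\sinh^2\beta)$.
\end{corollary}

\begin{proof}
Let $G(x_1,\dots,x_n)=\E\mu^2$ for the base code, with $x_j\in[0,1)$. Let $G_m=\E\mu^2$ at level $m$, with $G_0=\theta^2$. Condition on the syndromes of the $n$ inner blocks at level $m+1$, as in optimal concatenated decoding~\cite{Poulin}. Their logical errors are then independent faults with biases $\mu_1,\dots,\mu_n$, and these biases are i.i.d. A negative bias is removed by adding a known offset to the fault. Thus $G_{m+1}=\E\,G(\mu_1^2,\dots,\mu_n^2)$.

By \eqnref{eq:onesite} at $\eta=0$, the function $G$ is convex in each argument, a property also used in information percolation~\cite{AbbeBoix}. Jensen's inequality, applied one argument at a time, gives $G_{m+1}\geq G(G_m,\dots,G_m)$. By Theorem~\ref{thm:bit}, the map $x\mapsto G(x,\dots,x)$ multiplies $x/(1-x)$ by at least $\gamma$ for all $x\geq\theta^2$. By induction, $G_m/(1-G_m)\geq\gamma^m\sinh^2\beta$. The optimal failure probability is $(1-\E|\mu|)/2\leq(1-G_m)/2$, which gives the bound.
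\end{proof}

\emph{Failure of uniqueness.}--- Each term of \eqnref{eq:twosectors} changes sign once, but their sum need not. If one sector is much stronger than the other, $I_c$ stays near zero over a wide range of $p$. Theorem~\ref{thm:Ic} permits this because $v(0)=0$. Meanwhile the raw curve passes through zero at $p\approx0.1100$, and the code overtakes it again. In Sec.~\ref{app:examples} we prove that the $[[3N,1,3]]$ Shor code with large $N$ has at least three break-even points along $p_x=p_z$. We also give a CSS code with $k=2$ that has at least three under phase flips alone. Neither self-duality nor the restriction $k=1$ can therefore be dropped from case {\bf (2)}.

\emph{Conclusion.}--- Under independent Pauli faults, and with noise measured by $\log\sinh^2\beta$, no qubit stabilizer code has a flatter coherent information than a dephased raw qubit at the same value modulo $\log2$. For a single logical bit, the same principle governs the entropy, the domain wall free energy, and the maximum entropy decoder. Repeated break-even points in coherent information arise only from competition between different logical bits.

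Two questions remain. The first is uniqueness for the joint coherent information of the toric code, which by the examples above requires input specific to that code. The second is uniqueness for the maximum-likelihood failure probability. That diagnostic corresponds to $\phi(x)=\sqrt x$, which is not admissible.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
\textbf{\large Supplementary Material}
\end{center}

\section{Integral Representations and Ordering of the Diagnostics}\label{app:kernels}

Expanding \eqnref{eq:r} gives $r_\eta(x)=\sum_{q\geq1}(1-\eta^2)\eta^{2q-2}x^q$. An admissible function is therefore a power series with bounded nonnegative coefficients and a positive linear term. This proves the properties stated after \eqnref{eq:adm}. For the measures in \eqnref{eq:three}, we have $r_0(x)=x$ and
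\begin{align}
\int_0^1r_\eta(x)\frac{d\eta}{1+\eta}&=\sum_{q\geq1}\frac{x^q}{2q(2q-1)}=\log2-H_2\Big(\frac{1-\sqrt x}{2}\Big),\\
\int_0^1r_\eta(x)\frac{2\,d\eta}{1-\eta^2}&=\sum_{q\geq1}\frac{2x^q}{2q-1}=2\sqrt x\artanh\sqrt x .
\end{align}

The function $\phi_\coh$ is convex in $\phi_\dec=x$. Moreover $\phi_\rel$ is a convex function of $\phi_\coh$, because at $x=\tanh^2\beta$,
\begin{align}
\frac{d\phi_\rel}{d\phi_\coh}=2+\frac{\sinh2\beta}{\beta}
\end{align}
increases with $\beta$. Jensen's inequality gives $\beta_\dec\leq\beta_\coh\leq\beta_\rel$ for every logical bit. Under the hypotheses of Corollary~\ref{cor:unique}, it follows that $p_\dec\leq p_\coh\leq p_\rel$.

\section{Behavior at Weak and Strong Noise}\label{app:ends}

Fix a logical bit and let all faults have rate $p$.

\emph{Strong noise.} The probability of a fault pattern is $P(\be)=2^{-n}\sum_{\bw}(-1)^{\bw\cdot\be}\theta^{|\bw|}$. Summing over $K$ gives
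\begin{align}
f_0(\by)=\frac{\sum_{\bc\in K}(-1)^{\ell(\bc)}P(\by+\bc)}{\sum_{\bc\in K}P(\by+\bc)}
=\frac{\sum_{\bw\in\ell+K^\perp}(-1)^{\bw\cdot\by}\theta^{|\bw|}}{\sum_{\bw\in K^\perp}(-1)^{\bw\cdot\by}\theta^{|\bw|}} .
\end{align}
As $\theta\to0$, the last denominator tends to $1$ and the last numerator is $O(\theta^{d^*})$. If $d^*\geq2$, then $|\mu|<\theta$ for every syndrome once $\theta$ is small enough. Hence $\Phi<\phi(\theta^2)$ near $p=1/2$.

\emph{Weak noise.} If $d\geq3$, two fault patterns of weight at most one with the same value of $\Sigma$ have the same value of $\ell$. There is therefore a sign $\tau(\Sigma\be)$ that equals $(-1)^{\ell(\be)}$ whenever $|\be|\leq1$. It follows that
\begin{align}
\E\mu^2\geq\big(\E[\tau\mu]\big)^2=\big(\E[\tau\,(-1)^{\ell(\be)}]\big)^2=1-O(p^2).
\end{align}
For small $p$ this exceeds $\theta^2=1-4p+4p^2$. By convexity, $\Phi\geq\phi(\E\mu^2)>\phi(\theta^2)$ near $p=0$.

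\section{Series and Parallel Codes}\label{app:examples}

Every logical bit is the phase-flip sector of a CSS code with $k=1$. Take $K^\perp$ as the supports of the $X$ stabilizers and $K\cap\ker\ell$ as the supports of the $Z$ stabilizers. The distance of this code is $\min(d,d^*)$.

Two logical bits on disjoint sets of faults can be combined in two ways, as for relay networks. In \emph{series}, $\Sigma=(\Sigma_1,\Sigma_2)$ and $\ell=\ell_1+\ell_2$, so that
\begin{align}
\mu=\mu_1\mu_2,\qquad d=\min(d_1,d_2),\qquad d^*=d_1^*+d_2^* .
\end{align}
In \emph{parallel}, $\Sigma=(\Sigma_1,\Sigma_2,\ell_1+\ell_2)$ and $\ell=\ell_1$. With the observed sign $s=(-1)^{\ell_1+\ell_2}$,
\begin{align}
\mu=\frac{\mu_1+s\mu_2}{1+s\mu_1\mu_2},\qquad d=d_1+d_2,\qquad d^*=\min(d_1^*,d_2^*).
\end{align}
We use two building blocks, with $D$ fixed and $N\to\infty$ at fixed $p\in(0,1/2)$.
\begin{itemize}
\item The \emph{weak} bit $W$ consists of $N$ groups in series, each made of $D$ raw bits in parallel. It has $(d,d^*)=(D,N)$, and $|\mu|\leq\tanh^N(D\beta)\to0$.
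\item The \emph{strong} bit $S$ consists of $N$ groups in parallel, each made of $D$ raw bits in series. It has $(d,d^*)=(N,D)$. The $N$ group parities are independent, each equal to $1$ with probability $(1-\theta^D)/2<1/2$, and the syndrome determines them up to a global flip. Majority voting succeeds with probability tending to one, so $\E|\mu|\to1$.
\end{itemize}

\subsection{Sharpness at large distance}

Put one raw bit in parallel with $W$, and put the result in series with $S$. For $N>D$, this gives a CSS code with $d=d^*=D+1$. By the composition rules, $|\mu|\to\theta$ in probability as $N\to\infty$. Under phase flips, its coherent information therefore tends to $C(\beta)$ at every $p$.

Suppose that $\dot I_c\geq c\,v(I_c)$ held for all codes of distance at least $D+1$. Integrate over $[t_1,t_2]$ with $t_1<t_2$, and let $N\to\infty$. Bounded convergence gives
\begin{align}
C\big|_{t_1}^{t_2}\geq c\int_{t_1}^{t_2}v(C)\,dt=c\,C\big|_{t_1}^{t_2},
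\end{align}
so $c\leq1$. The constant in Theorem~\ref{thm:Ic} is thus optimal at every distance.

\subsection{Codes with at least three break-even points}

Take $N\geq3$ blocks of three qubits. The stabilizers are $XX$ on each pair of qubits within a block and $Z^{\otimes6}$ on each pair of blocks. This is the $[[3N,1,3]]$ Shor code. Its phase-flip sector is $W$ and its bit-flip sector is $S$, both with $D=3$. Along $p_x=p_z=p$,
\begin{align}\label{eq:Shor}
I_c-I_c^\raw=C_W+C_S-2C ,
\end{align}
where $C_W$ and $C_S$ are the values of $\Phi_\coh$ for the two bits.

As $N\to\infty$ at fixed $p$, we have $C_W\to0$ and $C_S\to\log2$, so \eqnref{eq:Shor} tends to $2H_2(p)-\log2$. This limit is negative at $p=0.05$ and positive at $p=0.2$. Fix $N$ large enough that \eqnref{eq:Shor} has these signs at these two points. Both bits have $d,d^*\geq3$, so by Sec.~\ref{app:ends} the difference is positive near $p=0$ and negative near $p=1/2$. It therefore takes the signs $+,-,+,-$ in that order, and has at least three zeros in $(0,1/2)$.

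Finally, take the direct sum of the two CSS codes whose phase-flip sectors are $W$ and $S$. It has $k=2$ and distance three. Under phase flips alone, its coherent information minus that of two raw qubits is again the right side of \eqnref{eq:Shor}. This code also has at least three break-even points.

\end{document}
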